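# Joint Causal Effects under Lower Bounds on the Noise Variances: Sharp Error Bounds, Exponential Growth and Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornia and Mooij showed for three variables that a type II error of an independence test can make the error in an estimated causal effect arbitrarily large, and that a lower bound on one noise variance restores an explicit guarantee. We determine how far this guarantee extends. We consider linear-Gaussian models on $p$ observed variables with a known causal order, arbitrary hidden confounding, and a positive lower bound on every noise variance. For every joint intervention we find the exact range of the estimation error, and we show that one hidden confounder attains all of it. The error can be exponential in $p$ even when the observed distribution is a Markov chain, each variable is only weakly confounded, and all structural coefficients are bounded. The range can be computed in one backward pass if each non-intervened variable feeds at most one treatment or the outcome. If a variable may feed two treatments then, unless P = NP, no polynomial-time algorithm gives a valid error bound that is always within a factor $2^{p^{1-\varepsilon}}$ of the sharp one, for any fixed $\varepsilon>0$. A factor $2^p$ is always achievable.

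## Introduction

Conditional independences in observational data are often used to rule out hidden confounders. The simplest method of this kind is the LCD algorithm of Cooper [1]. Such methods are not uniformly consistent [2], because a weak dependence can be mistaken for an independence. Cornia and Mooij [3] made the consequences explicit for three Gaussian variables: the error in the estimated effect of $X_2$ on $X_3$ diverges as the noise variance of $X_2$ tends to zero. Their analysis also contains a remedy. If this variance is bounded from below, the effect lies in an explicit interval. They expected hidden confounding to remain a problem in larger models, and left such models for future work.

One later approach replaces the worst case by a prior distribution [4]. The worst case itself belongs to sensitivity analysis, since a lower bound on a noise variance is an upper bound on a partial $R^2$ with the hidden variables. In this language, Cinelli and Hazlett [5] give the sharp bound for one treatment. Zhang and Ding [6] give sharp bounds for mediation analysis, parametrized by the successive partial correlations of a confounder with exposure, mediator and outcome. Freidling and Zhao [7] treat further constraints on partial correlations by numerical optimization. Under a different sensitivity model, Namkoong *et al.* [8] show that weak confounding of each decision can severely bias the evaluation of a sequential policy. For discrete structural models, computing sharp causal bounds is known to be NP-hard [9]. To our knowledge, neither the sharp linear-Gaussian bound nor its complexity has been determined for an arbitrary sequence of treatments and intermediate variables.

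In this work we settle both questions for a known causal order and positive lower bounds on all noise variances. For an intervention on one variable, the remedy of [3] works in any dimension. For joint interventions it has two limits. The sharp bound can be exponentially large although no parameter of the true model degenerates, and it is NP-hard to approximate within an almost exponential factor. As in [3], we work with the population covariance matrix.

In Section 1 we define the model and the estimation error. In Section 2 we derive the exact range of the error. Section 3 contains the two lower bounds, together with an approximation algorithm that nearly matches the second. Section 4 concludes.

## 1 Problem setting

### 1.1 Models with bounded noise variances

Throughout, we assume:

- Acyclicity, with known causal order $X_1,\dots,X_p$;
- No selection bias;
- Linear structural equations with centred Gaussian noise.

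Let $\Sigma$ be the observed covariance matrix, assumed positive definite. Regressing each variable on its predecessors gives
$$X=BX+DZ,\qquad D=\operatorname{diag}(\sigma_i),\qquad Z\sim\mathcal N(0,I),\tag{1}$$
where $B$ is strictly lower triangular and $\sigma_i^2=\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1})$. Both $B$ and $D$ are functions of $\Sigma$.

**Definition 1.1. (Compatible models)** Fix lower bounds $0<\hat\delta_i\le\sigma_i$. The class $\mathcal M(\Sigma,\hat\delta)$ consists of all structural equation models
$$X=AX+\Gamma H+E\tag{2}$$
such that:

- $A$ is strictly lower triangular, and $\Gamma$ is arbitrary;
- $H$ is a standard Gaussian vector of hidden confounders, of any finite dimension;
- $E\sim\mathcal N(0,\operatorname{diag}(\delta_i^2))$ is independent of $H$, with $\delta_i\ge\hat\delta_i$ for all $i$;
- $X$ has covariance matrix $\Sigma$.

We write
$$k_i=\hat\delta_i/\sigma_i\in(0,1],\qquad R_i=\sqrt{1-k_i^2}.$$
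Since $\delta_i^2=\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1},H)$, the condition $\delta_i\ge\hat\delta_i$ says that the confounders explain at most a fraction $R_i^2$ of the variance of $X_i$ left unexplained by its predecessors.

### 1.2 Joint interventions

The *outcome* is $X_p$. Let $J\subseteq\{1,\dots,p-1\}$ be a nonempty set of *treatments*. The variables in $F=\{1,\dots,p\}\setminus J$, including the outcome, are called *free*. Given values $x=(x_j)_{j\in J}$, put
$$\mu=\mathbb E\big(X\mid do(X_J=x)\big).$$
Let $\hat\mu$ be the same vector computed as if (1) were the causal model. This is the g-formula [10], which is correct in the absence of confounding.

**Definition 1.2. (Estimation error)** The causal effect estimation error of a model and its worst-case value are
$$g=\mu_p-\hat\mu_p,\qquad G=\sup_{\mathcal M(\Sigma,\hat\delta)}|g|.$$

### 1.3 Type II errors

Definition 1.1 does not assume faithfulness, for the following reason. Suppose that independence tests lead us to discard confounding and to report $\hat\mu_p$. Take any model in $\mathcal M(\Sigma,\hat\delta)$. Arbitrarily small changes of its coefficients produce a covariance matrix with no vanishing partial correlation, because such matrices are dense and $A$ can be varied freely. The perturbed model has almost the same error $g$, and its observed distribution is trivially faithful. At a fixed sample size, the tests give almost the same distribution of answers under both models. Every independence that they accept in the perturbed model is a type II error.

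Thus $G$ measures the damage that type II errors can do when the noise variances are bounded from below. In larger models, many tests may be wrong at once.

## 2 The range of the error given the observed covariance matrix

We first express the error in the coordinates
$$\xi=D^{-1}(I-B)\mu,$$
which are the means of the standardized regression residuals after the intervention.

Let $B^\circ$ be $B$ with the rows in $J$ set to zero, and let $M=(I-B^\circ)^{-1}$. For $j\in J$ and $i\in F$ define
$$d_j=\frac{x_j-(B\hat\mu)_j}{\sigma_j},\qquad c_{ji}=\frac{(BM)_{ji}\,\sigma_i}{\sigma_j},\qquad w_i=M_{pi}\,\sigma_i .$$
These numbers depend only on $\Sigma$ and the intervention, and $c_{ji}=0$ unless $i<j$. We say that the free variable $i$ *feeds* treatment $j$ if $c_{ji}\ne0$, and that it feeds the outcome if $w_i\neq0$.

**Lemma 2.1.** *In every model in $\mathcal M(\Sigma,\hat\delta)$,*
$$\xi_j=d_j-\sum_{i\in F}c_{ji}\xi_i\quad(j\in J),\qquad g=\sum_{i\in F}w_i\xi_i.\tag{3}$$

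*Proof.* We have $\mu_j=\hat\mu_j=x_j$ for $j\in J$. For $i\in F$ we have $\mu_i=(B\mu)_i+\sigma_i\xi_i$ and $\hat\mu_i=(B\hat\mu)_i$. Hence $\mu-\hat\mu=Mv$, where $v_i=\sigma_i\xi_i$ on $F$ and $v_j=0$ on $J$. The last coordinate gives the formula for $g$. Substitution in $\xi_j=(x_j-(B\mu)_j)/\sigma_j$ gives the other one. ∎

The next proposition shows that the influence of any number of confounders is controlled by one number at each step. Treatments can increase this number, and free variables use it up.

**Proposition 2.1.** *For every model in $\mathcal M(\Sigma,\hat\delta)$ there are numbers $e_0=0$ and $e_1,\dots,e_p\ge0$ such that*
$$|\xi_i|\le R_ie_{i-1},\qquad e_i^2=e_{i-1}^2-\xi_i^2\qquad(i\in F),\tag{4}$$
$$e_j\le\frac{e_{j-1}+R_j|\xi_j|}{k_j}\qquad(j\in J).\tag{5}$$

*Proof.* Put $U_i=E_i/\delta_i$ and $y_i=((I-A)\mu)_i/\delta_i$. The equations of the free variables remain valid after the intervention, so $y_i=0$ for $i\in F$.

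In the observational distribution, consider
$$Y_i=\sum_{l\le i}y_lU_l .$$
By (2), $\operatorname{Cov}(X,Y_p)=(I-A)^{-1}(I-A)\mu=\mu$, and so $\operatorname{Cov}(Z,Y_p)=\xi$. Since $U_l$ is independent of $Z_1,\dots,Z_{l-1}$, it follows that $\operatorname{Cov}(Z_l,Y_i)=\xi_l$ whenever $l\le i$.

Let $V_i=Y_i-\sum_{l\le i}\xi_lZ_l$, and let $e_i$ be its standard deviation. Then $e_i^2=\sum_{l\le i}(y_l^2-\xi_l^2)$, that is,
$$e_i^2=e_{i-1}^2+y_i^2-\xi_i^2.\tag{6}$$

Put $\kappa_i=\operatorname{Cov}(Z_i,U_i)=\delta_i/\sigma_i\ge k_i$. The variable $Z_i-\kappa_iU_i$ has standard deviation $r_i=\sqrt{1-\kappa_i^2}\le R_i$. Now $Z_i$ is independent of $Z_1,\dots,Z_{i-1}$, and $U_i$ is independent of $V_{i-1}$. Therefore
$$\xi_i-\kappa_iy_i=\operatorname{Cov}(Z_i,Y_{i-1})=\operatorname{Cov}(Z_i-\kappa_iU_i,\,V_{i-1}).$$
The Cauchy–Schwarz inequality gives
$$|\xi_i-\kappa_iy_i|\le r_ie_{i-1}.\tag{7}$$

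For $i\in F$, equations (6) and (7) with $y_i=0$ give (4). For $j\in J$ they give
$$e_j^2\le e_{j-1}^2-\xi_j^2+\frac{(|\xi_j|+r_je_{j-1})^2}{\kappa_j^2}=\frac{(e_{j-1}+r_j|\xi_j|)^2}{\kappa_j^2},$$
which implies (5). ∎

To attain these inequalities we use a product of plane rotations, as in the Schur parametrization of unitary Hessenberg matrices [11].

**Proposition 2.2.** *Let $s_i\in[-R_i,R_i]$ and $\kappa_i=\sqrt{1-s_i^2}$ for $i=1,\dots,p$. There is a model in $\mathcal M(\Sigma,\hat\delta)$ with one hidden confounder and with $\delta_i=\sigma_i\kappa_i$ for which, starting from $h_0=0$,*
$$\xi_i=s_ih_{i-1},\qquad h_i=\kappa_ih_{i-1}\qquad(i\in F),\tag{8}$$
$$h_j=\frac{h_{j-1}-s_j\xi_j}{\kappa_j}\qquad(j\in J).\tag{9}$$

*Proof.* Let $H_0,U_1,\dots,U_p$ be independent standard Gaussians. Define
$$Z_i=\kappa_iU_i+s_iH_{i-1},\qquad H_i=\kappa_iH_{i-1}-s_iU_i .$$
Each step is a rotation, so $Z_1,\dots,Z_i,H_i$ are independent standard Gaussians. The vector $X$ defined by (1) therefore has covariance matrix $\Sigma$. Moreover,
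$$H_i=\frac{H_{i-1}-s_iZ_i}{\kappa_i},\qquad Z_i=\frac{X_i-(BX)_i}{\sigma_i}.\tag{10}$$
This recursion expresses $H_i$ as a linear function $L_i(H_0,X_1,\dots,X_i)$, with $L_0(H_0)=H_0$. We take as structural equations
$$X_i=(BX)_i+\sigma_is_i\,L_{i-1}(H_0,X_1,\dots,X_{i-1})+\sigma_i\kappa_iU_i .\tag{11}$$
They have the form (2), with confounder $H_0$ and $\delta_i=\sigma_i\kappa_i\ge\hat\delta_i$.

Put $h_i=L_i(0,\mu_1,\dots,\mu_i)$. By (10), $h_i=(h_{i-1}-s_i\xi_i)/\kappa_i$ for all $i$, which includes (9). For $i\in F$, taking means in (11) after the intervention gives $\xi_i=s_ih_{i-1}$. Hence $h_i=\kappa_ih_{i-1}$. ∎

Equations (3), (8) and (9) determine $\xi$ and $g$ recursively from $s$. For a treatment $j$, the value $\xi_j$ depends only on $s_1,\dots,s_{j-1}$. We may therefore set $s_j=-R_j$ if $\xi_j\ge0$, and $s_j=R_j$ otherwise. We call this the *greedy choice*. It gives
$$h_j=\frac{h_{j-1}+R_j|\xi_j|}{k_j},\tag{12}$$
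and if it is used for all treatments, every $h_i$ is nonnegative.

We can now state the exact bound. For $\lambda\ge0$, let
$$\varphi_i(a,\lambda)=\max_{|s|\le R_i}\Big(as+\lambda\sqrt{1-s^2}\Big)=\begin{cases}\sqrt{a^2+\lambda^2}&\text{if }k_i|a|\le R_i\lambda,\\ R_i|a|+k_i\lambda&\text{otherwise.}\end{cases}$$
Given signs $\omega\in\{-1,1\}^J$, start from $\lambda_p=0$ and run backwards through the variables:
$$\begin{aligned}
&\text{for } j\in J:&& u_j=\omega_jR_j\lambda_j/k_j,&&\lambda_{j-1}=\lambda_j/k_j;\\
&\text{for } i\in F:&& a_i=w_i-\textstyle\sum_{j\in J,\,j>i}u_jc_{ji},&&\lambda_{i-1}=\varphi_i(a_i,\lambda_i).
\end{aligned}\tag{13}$$
All $\lambda_i$ are nonnegative. Put $\Psi(\omega)=\sum_{j\in J}u_jd_j$.

**Theorem 2.1.** *The set of values of $g$ on $\mathcal M(\Sigma,\hat\delta)$ is exactly the interval*
$$\Big[\min_\omega\Psi(\omega),\ \max_\omega\Psi(\omega)\Big].$$
*Every point of it is attained by a model with one hidden confounder.*

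*Proof.* By (3) and the definition of $a_i$, for every model and every $\omega$,
$$\sum_{j\in J}u_j\xi_j-\sum_{i\in F}a_i\xi_i=\Psi(\omega)-g.\tag{14}$$

Fix a model, and choose $\omega$ so that $\omega_j\xi_j=|\xi_j|$. For $j\in J$, inequality (5) gives
$$\lambda_je_j-\lambda_{j-1}e_{j-1}\le u_j\xi_j .\tag{15}$$
For $i\in F$, by (4) we can write $\xi_i=se_{i-1}$ and $e_i=\sqrt{1-s^2}\,e_{i-1}$ with $|s|\le R_i$. The definition of $\varphi_i$ then gives
$$\lambda_ie_i-\lambda_{i-1}e_{i-1}\le-a_i\xi_i .\tag{16}$$
The left-hand sides of (15) and (16) add up to $\lambda_pe_p-\lambda_0e_0=0$. By (14), $g\le\Psi(\omega)$. Replacing $x$ by $-x$ changes the signs of $g$ and of all $\Psi(\omega)$, so also $g\ge\min_\omega\Psi(\omega)$.

Conversely, fix any $\omega$. In Proposition 2.2 take $s_j=-\omega_jR_j$ for $j\in J$, and let $s_i$ attain the maximum in $\varphi_i(a_i,\lambda_i)$ for $i\in F$. By (8) and (9), relations (15) and (16) hold with equality when $e$ is replaced by $h$. Summing them gives $g=\Psi(\omega)$.

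Finally, $g$ is a continuous function of $s$ on the connected set $\prod_i[-R_i,R_i]$. All intermediate values are therefore attained. ∎

Once $d$, $c$ and $w$ are known, the interval takes $O(2^{|J|}p^2)$ arithmetic operations and square roots to evaluate. The search over signs is sometimes unnecessary.

**Corollary 2.1.** *Suppose that every free variable after the first treatment feeds at most one of the treatments and the outcome. Then the range of $g$ is $[-G,G]$, with $G=\sum_{j\in J}|u_jd_j|$ obtained from a single pass of (13) with arbitrary signs. In particular, if $J=\{j_0,\dots,p-1\}$, then*
$$G=\sigma_pR_p\sum_{j=j_0}^{p-1}\frac{R_j|d_j|}{k_jk_{j+1}\cdots k_{p-1}}.\tag{17}$$

*Proof.* For $i>\min J$, the expression for $a_i$ has at most one nonzero term, and $\varphi_i$ depends on $a_i$ only through $|a_i|$. By backward induction, no $|u_j|$ depends on $\omega$. The sign of each term $u_jd_j$ can thus be chosen freely. For (17), note that $\lambda_{p-1}=\varphi_p(\sigma_p,0)=\sigma_pR_p$. ∎

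The hypothesis holds for every intervention when $\Sigma$ is the covariance matrix of a Markov chain $X_1\to\dots\to X_p$.

**Remark 2.1. (One treatment)** For $p=3$ and $J=\{2\}$, formula (17) reads $G=|x|\,\sigma_3R_3R_2/\hat\delta_2$. Per unit of $x$, this is the size of the second term in equation (20) of [3], and it is also the bound of [5]. For any $p$ and $J=\{j\}$, the inequality $\varphi_i(a,\lambda)^2\le a^2+\lambda^2$ gives $\lambda_j^2\le\sum_{i>j}w_i^2\le\Sigma_{pp}$. Hence
$$G\le|x|\,R_j\sqrt{\Sigma_{pp}}\,/\,\hat\delta_j .$$
So for one treatment, the guarantee of [3] does not deteriorate with the number of variables.

## 3 Limits of the guarantee for joint interventions

### 3.1 Exponential errors without singular parameters

Fix $\rho,R\in(0,1)$, and put $k=\sqrt{1-R^2}$ and $\sigma=\sqrt{1-\rho^2}$. Consider
$$\Sigma_{il}=\rho^{|i-l|},\qquad R_1=0,\qquad R_2=\dots=R_p=R.\tag{18}$$
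The regressions (1) are $X_i=\rho X_{i-1}+\sigma Z_i$ for $i\ge2$. Every triple $(X_{i-1},X_i,X_{i+1})$ passes the LCD tests, and the remaining independences remove all edges outside the chain. The tests thus report an unconfounded Markov chain.

**Corollary 3.1.** *In the setting (18) with $p\ge3$, the intervention $do(X_1=1,\ X_2=\dots=X_{p-1}=0)$ has $\hat\mu_p=0$ and*
$$G=\rho R^2\,(1-R^2)^{-(p-2)/2}.$$

*Proof.* Apply (17), with $R_1=0$, $d_2=-\rho/\sigma$ and $d_j=0$ for $j>2$. ∎

For $\rho=1/2$ and $R^2=0.1$, this gives $G\approx0.053$ at $p=3$, $G\approx9.7$ at $p=102$, and $G\approx1900$ at $p=202$. All observed variables have variance one.

**Remark 3.1. (Singularity analysis)** In the model of Proposition 2.2, equation (10) shows that $\operatorname{Var}(H_0\mid X_1,\dots,X_i)=\kappa_1^2\cdots\kappa_i^2$. In [3], the joint distribution with the confounder degenerates because one noise variance vanishes. Here it degenerates exponentially fast while no noise variance is small.

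The extremal models in Corollary 3.1 have diverging coefficients, like those in [3]. One might hope to exclude large errors by bounding the coefficients as well. The next theorem shows that this fails once some intermediate variables are left free.

**Theorem 3.1.** *In the setting (18), let $1<\gamma<1/k$. There are constants $\ell$ and $K$, depending only on $\rho,R,\gamma$, such that for every $p=1+t(\ell+1)$, $t\ge1$, some model in $\mathcal M(\Sigma,\hat\delta)$ has the following properties:*

- *each variable has at most $\ell+2$ parents, and each confounder at most $\ell+1$ children;*
- *all entries of $A$ and $\Gamma$ are at most $K$ in absolute value;*
- *for an intervention that sets $X_1$ to $1$ and certain other variables to $0$, we have $\hat\mu_p=0$ and $\mu_p\ge\gamma^{p-1}$.*

*Proof.* Since $k\gamma<1$, we can choose $\ell\ge1$ with $\rho R^2k^{-\ell}\ge\gamma^{\ell+1}$.

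Let $X_1$ be an unconfounded standard Gaussian. Divide $X_2,\dots,X_p$ into $t$ consecutive blocks of length $\ell+1$. In each block, use the construction (11) with $s_i=R$ and a new independent confounder, restarting the recursion (10) from that confounder. All $Z_i$ are then independent standard Gaussians. Hence the covariance matrix is (18), and $\delta_i=\sigma k=\hat\delta_i$ for $i\ge2$.

Each equation involves only the confounder of its block, earlier variables of its block, and the variable just before the block. All blocks have the same equations. This proves the first two properties.

Now set $X_1=1$, and set the first $\ell$ variables of every block to $0$. Since $X_{p-1}$ is set to $0$, we have $\hat\mu_p=0$. Suppose that the variable just before a block has mean $z$. The first treatment in the block has $\xi=-\rho z/\sigma$, and the other treatments have $\xi=0$. By (9), after the $\ell$ treatments $h=R\rho z/(\sigma k^{\ell})$. By (8), the last variable of the block has mean $\sigma Rh=\rho R^2k^{-\ell}z$. Therefore
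$$\mu_p=(\rho R^2k^{-\ell})^t\ge\gamma^{p-1}.$$
∎

### 3.2 Computing a bound on the error

When Corollary 2.1 does not apply, Theorem 2.1 requires a search over $2^{|J|}$ signs. A practitioner might settle for a conservative bound that is easy to compute. The triangle inequality provides one. Put $\bar e_0=0$, put $\bar e_i=\bar e_{i-1}$ for $i\in F$, and define
$$\bar e_j=\frac1{k_j}\Big(\bar e_{j-1}+R_j|d_j|+R_j\sum_{i\in F,\,i<j}|c_{ji}|R_i\bar e_{i-1}\Big)\quad(j\in J),\qquad \bar G=\sum_{i\in F}|w_i|R_i\bar e_{i-1}.$$

**Proposition 3.1.** *For all $\Sigma$, $\hat\delta$, $J$ and $x$, we have $G\le\bar G\le2^{p-1}G$.*

*Proof.* By (3), (4), (5) and induction, $e_i\le\bar e_i$ in every model. Hence $G\le\bar G$.

Let $\pi(j,i)=\prod_{l\in J,\ j\le l<i}k_l^{-1}$. Unrolling the recursion writes $\bar G$ as a sum over sequences $j_1<i_1<\dots<j_q<i_q$, with $j_a\in J$ and $i_a\in F$, of the terms
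$$|d_{j_1}|\ \prod_{a=1}^{q}R_{j_a}\pi(j_a,i_a)R_{i_a}\ \prod_{a=1}^{q-1}|c_{j_{a+1}i_a}|\ \cdot|w_{i_q}|.\tag{19}$$
Each sequence is a subset of $\{1,\dots,p\}$ of even size, so there are at most $2^{p-1}$ terms. It suffices to show that each term is at most $G$.

Fix a sequence and apply Proposition 2.2. Use the greedy choice for all treatments, take $s_{i_a}=\pm R_{i_a}$, and take $s_i=0$ for all other free variables. Then $\xi_{j_1}=d_{j_1}$. By (8) and (12),
$$|\xi_{i_a}|\ge R_{i_a}\pi(j_a,i_a)R_{j_a}|\xi_{j_a}|.$$

We choose the signs of the $s_{i_a}$ in increasing order of $a$. By (3), $\xi_{j_{a+1}}$ equals $-c_{j_{a+1}i_a}\xi_{i_a}$ plus a quantity fixed by the earlier choices. One of the two signs of $s_{i_a}$ therefore gives $|\xi_{j_{a+1}}|\ge|c_{j_{a+1}i_a}\xi_{i_a}|$. In the same way, the last sign can be chosen so that $|g|\ge|w_{i_q}\xi_{i_q}|$. Combining these inequalities shows that $|g|$ is at least (19). ∎

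For rational $\Sigma$, $\hat\delta_i^2$ and $x$, the numbers $|d_j|$, $|c_{ji}|$, $|w_i|$, $R_i$ and $k_i$ are square roots of rationals computable in polynomial time. The recursion for $\bar G$ involves no subtraction. Rounding upwards thus gives, in polynomial time, a valid bound that is at most $2^pG$.

This factor cannot be improved by much. We use the following theorem of Berman and Karpinski [12].

> There are constants $0<\alpha<\beta\le1$ such that it is NP-hard to distinguish, among graphs with $m$ edges and maximum degree 3, those with a cut of at least $\beta m$ edges from those in which every cut has at most $\alpha m$ edges.

The encoding of cuts by a signed incidence matrix in the proof below is standard; see, for example, [13].

**Theorem 3.2.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm takes $J$ and rational $\Sigma$, $(\hat\delta_i^2)$, $x$ as input and always returns a number $\hat G$ with*
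$$G\le\hat G\le2^{p^{1-\varepsilon}}G.$$
*This remains true for inputs in which:*

- *every free variable feeds at most two treatments, or only the outcome;*
- *the graph of $B$ has maximum degree 3, and the eigenvalues of $\Sigma$ lie between two absolute positive constants;*
- *all $\sigma_i$ equal $1$, all $R_i$ are equal, and $x=(1,0,\dots,0)$.*

*Proof.* Fix a rational $\eta\in(0,1)$ so small that
$$Q=(1-\eta)^2\,\frac{1+\beta}{1+\alpha}>1,$$
and put $b=1/(2\eta)$.

Take a graph as in [12], with $m$ edges, $n$ vertices and maximum cut size $\theta m$. After deleting isolated vertices, $n\le2m$. Orient the edges arbitrarily, and let $N=(N_{vf})$ be the signed vertex–edge incidence matrix. For real numbers $z_f$ indexed by the edges,
$$\sum_v\Big|\sum_fN_{vf}z_f\Big|=\max_{\chi\in\{-1,1\}^n}\sum_fz_f\,(N^T\chi)_f .\tag{20}$$
Here $(N^T\chi)_f$ equals $\pm2$ if the edge $f$ is cut by $\chi$, and $0$ otherwise.

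*The instance.* Let all $\sigma_i=1$ and all $R_i^2=R^2=\eta/m$, and write $k=\sqrt{1-R^2}$. We specify $\Sigma$ through the regressions (1). The variables, in order, are:

1. A treatment $X_1=Z_1$, set to $1$.
2. A sequence of $t$ rounds. Each round has $m$ free variables $X_f=Z_f$, one per edge. These are followed by $n$ treatments $X_v=b\sum_fN_{vf}X_f+Z_v$, one per vertex, which depend on the free variables of that round and are set to $0$.
3. The outcome $X_p=Z_p$.

Thus $p=2+t(m+n)\le5mt$. We have $B^2=0$ and $\|B\|\le b\sqrt6$. So $\Sigma=(I+B)(I+B)^T$ is rational, and its eigenvalues lie between $(1+b\sqrt6)^{-2}$ and $(1+b\sqrt6)^2$. All the listed restrictions hold.

Equations (3) become
$$\xi_1=1,\qquad \xi_v=-b\sum_fN_{vf}\xi_f\ \text{ within each round},\qquad g=\xi_p.$$
We also note that $2bR^2=1/m$, and that $k^{2m}\ge1-\eta$ by Bernoulli's inequality.

*Upper bound on $G$.* Take any compatible model, and let $e$ be the value of the sequence of Proposition 2.1 at the start of a round. By (4), the sequence does not increase along the free variables, and $|\xi_f|\le Re$ for every edge. By (20),
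$$\sum_v|\xi_v|\le b\cdot Re\cdot2\theta m .$$
By (5), the value at the end of the round is at most
$$k^{-n}\Big(e+R\sum_v|\xi_v|\Big)\le k^{-n}(1+\theta)e\le\frac{1+\theta}{1-\eta}\,e .$$
Moreover, $e_1\le R/k$ and $|g|\le Re_{p-1}$.

*Lower bound on $G$.* Let $\chi$ be a maximum cut. In Proposition 2.2, use the greedy choice for all treatments and take $s_p=R$. For each edge take $s_f=\pm R$, with $s_f(N^T\chi)_f\ge0$.

Let $h\ge0$ be the value at the start of a round. By (8), the value after the free variables is $k^mh$. Also, each $\xi_f$ has the sign of $s_f$ and satisfies $|\xi_f|\ge Rk^mh$. By (20),
$$\sum_v|\xi_v|\ge b\cdot Rk^mh\cdot2\theta m.$$
By (12), the value at the end of the round is at least
$$k^mh+R\sum_v|\xi_v|\ge k^m(1+\theta)h\ge(1-\eta)(1+\theta)h .$$
Moreover, $h_1=R/k$ and $g=Rh_{p-1}$.

*The gap.* Together, the two bounds give
$$\frac{R^2}{k}\big[(1-\eta)(1+\theta)\big]^t\le G\le\frac{R^2}{k}\Big[\frac{1+\theta}{1-\eta}\Big]^t .$$
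The lower bound for $\theta\ge\beta$ exceeds the upper bound for $\theta\le\alpha$ by a factor of at least $Q^t$.

Choose an integer $L$ with $(L+1)(1-\varepsilon)<L$, and put $t=m^L$. The instance has polynomial size, and $p\le5m^{L+1}$. For all sufficiently large $m$ we have $Q^t>2^{p^{1-\varepsilon}}$. Then $\hat G\ge(R^2/k)[(1-\eta)(1+\beta)]^t$ holds if $\theta\ge\beta$ and fails if $\theta\le\alpha$. After squaring, this is a comparison of rational numbers, so it decides the NP-hard problem of [12]. ∎

**Remark 3.2. (Role of the tests)** In these instances the outcome is independent of all other variables. Under faithfulness, one would conclude that the intervention has no effect on it. The whole of $G$ is therefore due to the possibility of type II errors, in the sense of Section 1.3.

## 4 Conclusions and future work

For linear-Gaussian models with a known causal order and positive lower bounds on the noise variances, Theorem 2.1 extends the interval of [3] to all joint interventions, without any loss of sharpness. One hidden confounder is as harmful as any number of them. With a single treatment, the guarantee is independent of the dimension. With many treatments, Theorem 3.1 shows that it can be exponentially weak even if every parameter of the true model is moderate. Corollary 2.1 and Theorem 3.2 locate a computational boundary: the sharp bound is easy to compute when each free variable feeds at most one treatment or the outcome, and hard even to approximate when it may feed two treatments.

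The following questions remain open:

- **Fixed confounding strength:** In Theorem 3.2, the common value of the $R_i$ tends to zero as the instance grows. We do not know whether the problem is hard when this value is a fixed positive constant and $\Sigma$ is well conditioned.

- **Few wrong tests:** Our examples involve many type II errors. It would be useful to know the sharp bound when all but a few of the accepted independences are known to be structural.

- **Bounded coefficients:** Theorem 3.1 shows that a sufficiently large constant bound on the coefficients does not prevent exponential growth. We have not determined the exact range of the error under such an additional constraint.

## References

[1] G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1:203–224, 1997.

[2] J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90:491–515, 2003.

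[3] N. Cornia and J. M. Mooij. Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects: An illustrative example. In *UAI 2014 Workshop on Causal Inference: Learning and Prediction*, 2014.

[4] I. G. Bucur, T. Claassen, and T. Heskes. Robust causal estimation in the large-sample limit without strict faithfulness. In *Proceedings of AISTATS*, 2017.

[5] C. Cinelli and C. Hazlett. Making sense of sensitivity: Extending omitted variable bias. *Journal of the Royal Statistical Society, Series B*, 82:39–67, 2020.

[6] M. Zhang and P. Ding. Interpretable sensitivity analysis for the Baron–Kenny approach to mediation with unmeasured confounding. arXiv:2205.08030, 2022.

[7] T. Freidling and Q. Zhao. Optimization-based sensitivity analysis for unmeasured confounding using partial correlations. arXiv:2301.00040.

[8] H. Namkoong, R. Keramati, S. Yadlowsky, and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. In *Advances in Neural Information Processing Systems*, 33, 2020.

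[9] M. Zaffalon, A. Antonucci, and R. Cabañas. Causal expectation-maximisation. arXiv:2011.02912.

[10] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.

[11] W. B. Gragg. Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle. *Journal of Computational and Applied Mathematics*, 46:183–198, 1993.

[12] P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP 1999*, LNCS 1644, pages 200–209, 1999.

[13] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803, 2006.
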